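# Heading Control of an Elongated Fixed-Pitch Quadrotor After Rotor Failure, by Rocking Instead of Spinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control laws for a fixed-pitch quadrotor that has lost a rotor give up the heading and let the vehicle spin. This paper shows that the spin can be avoided if the roll and pitch inertias differ enough and the propellers turn in a suitable direction. Driving the two opposite rotors alternately rocks the body, and inertial coupling cancels their reaction torque. Under explicit conditions on the inertia and the thrust limit, we construct a controller with nonnegative, bounded thrusts that tracks both position and heading from every initial state, within explicit error bounds. The reference thrust and attitude must vary slowly, drag and gyroscopic moments must be small, and motor lag is not modelled. For hover, we determine the least possible attitude error over all controllers, including its leading constant, as the torque coefficient of the propellers tends to zero. Conversely, when that coefficient is small, a vehicle that is axisymmetric or has the opposite propeller direction must spin if it stays nearly level at bounded altitude.

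## I. Introduction

A quadrotor with fixed-pitch propellers has no hovering equilibrium after one rotor fails. To balance roll and pitch, the rotor facing the failed one must idle. The other two turn in the same direction, so their reaction torques add. The standard response is to control only the thrust axis and accept a fast spin, although this can saturate gyroscopes and degrade camera-based estimation [8].

Simha, Vadgama and Raha [1] gave a geometric tracking law of this kind. Their analysis allows thrust of either sign. With positive thrust, their simulations recovered from large attitude errors only when the yaw rate was high, and they recommend spinning the vehicle up before manoeuvring. This leaves two questions. Can recovery and tracking be guaranteed with positive, bounded thrusts? Does positive thrust really force the vehicle to spin?

The second answer depends on a product of inertia. Let $\epsilon$ be the ratio of a rotor's reaction torque to the moment of its thrust. Section II defines a signed measure $\sigma$ of inertial asymmetry and, for $\sigma>0$, a number $\rho$ proportional to $\epsilon/\sigma$. For sufficiently small drag and gyroscopic moments, we prove the following.

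- **Tracking without spin (Theorem 3.8).** Suppose that $\sigma>0$ and $\rho\le1/2$, and that each rotor can supply $1/\cos2\rho$ times the reference thrust. Then slowly varying references can be tracked from every initial state. The attitude error is eventually below $2\rho$ and the heading error below $2\rho^2$.
- **The optimal amplitude (Theorem 3.10).** Suppose that $\sigma>0$ and that two rotors can lift more than the weight. As $\epsilon\to0$, the least attitude error in hover over all controllers is $(h+o(1))\epsilon/\sigma$, where $h$ is an explicit function of the thrust-to-weight ratio.
- **When spin is forced (Theorem 3.11).** Suppose that $\sigma<0$, or that the body is axisymmetric. For small $\epsilon$, every flight with bounded altitude and tilt below a fixed angle has a heading that diverges at least linearly.

### A. Related work

Giving up yaw after a rotor failure goes back to [2]. Mueller and D'Andrea [3] developed the spinning relaxed hover solutions and their local control. Later work treats flight on two opposite rotors [4], upset recovery under thrust limits [5], flight without fault information [6], and local path following [7]. All of these designs spin, and the recovery in [5] is validated by simulation and experiment. The coupling term used below appears in the yaw equation of [4], where the analysis is made about a spinning state. Muroki and Ohtsuka [8] minimize the yaw rate over states with constant thrusts, a class that excludes our motions. Heading has been retained by changing the hardware, for example with variable-pitch propellers [9]. I know of no earlier construction of small-amplitude, spin-free flight for the fixed-pitch model, and of no sharp bound on its amplitude.

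Several tools are classical. Crouch [10] used Euler coupling to control an underactuated rigid body. The symmetric product is from [11], and its relation to oscillatory inputs is developed in [12]. Closing orbits by reflection is standard for reversible systems [13]. Stabilizing a periodic motion with controllable linearization is Coron's return method [14], and Lemma 3.4 adapts the idea of nonsingular controls [15]. The damping law in Lemma 3.5 is of Jurdjevic–Quinn type [16].

### B. Proposed control design

We first build an exactly periodic rocking motion on $SO(3)$ that passes through rest. Rotating this motion and changing its speed sets the direction and size of its mean thrust. The controller damps the angular velocity, enters the rocking motion at its rest point, and then steers the mean thrust and heading slowly to the reference.

Section II gives the model. Section III contains the design and the lower bounds. Section IV evaluates the formulas for an example, and Section V concludes.

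## II. Problem Formulation

### A. Quadrotor Dynamics

Take the arm length as the unit of length. In the body frame, rotors 1 and 3 lie at $-e_1$ and $e_1$. Rotor 2 lies at $(\cos\alpha,\sin\alpha,0)$, with $0<\alpha<\pi$. Rotor 4 has failed. The equations of motion are

$$
\begin{aligned}
\dot x&=v,& m\dot v&=-mge_3+fRe_3,\\
\dot R&=R\hat\Omega,& J\dot\Omega&=J\Omega\times\Omega+M+\Delta,
\end{aligned}\tag{1}
$$

where $f=\sum T_i$, $M=\sum T_ib_i$, $0\le T_i\le\bar T$, and

$$
b_1=(0,1,\epsilon),\qquad b_3=(0,-1,\epsilon),\qquad b_2=(\sin\alpha,-\cos\alpha,-\epsilon).
$$

We take $\epsilon>0$, so rotors 1 and 3 turn clockwise seen from above. The other case is the mirror image.

The moment $\Delta$ is unknown. We say it has *level* $\lambda$ if it is measurable in time and, along the motion,

$$
\Omega\cdot\Delta\le0,\qquad |\Delta|\le\lambda(f+|\Omega|^2).\tag{2}
$$

This covers the quadratic drag of [1]. It also covers the propeller gyroscopic moment of [1], which does no work and is bounded by a multiple of $|\Omega|\sqrt f$. The energy balance gives $|\Omega|=O(t)$, so solutions do not escape in finite time.

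Throughout, the thrust axis is the principal axis of strictly largest inertia. Thus $J=\operatorname{diag}(J_h,J_3)$, where the $2\times2$ block $J_h$ has eigenvalues $I_1\le I_2<J_3$. Put

$$
A=J_h^{-1}=(a_{ij}),\quad a=\frac1{I_1},\quad a_3=\frac1{J_3},\quad N=|Ae_2|,\quad n=\frac{Ae_2}{N},
$$

$$
\sigma=\frac{a_{12}}N,\qquad \rho=\frac{\epsilon a}{a_{12}}\quad(\text{for }\sigma>0).
$$

If the axis of least inertia makes the angle $\chi$ with $e_1$, then $a_{12}=\frac12(I_1^{-1}-I_2^{-1})\sin2\chi$. Consider a mirror-symmetric X frame with $I_1<I_2$. Its reflection exchanges the two rotor pairs, so all four single failures have the same $\sigma$. Reversing all propellers changes the sign of $\sigma$. Hence one of the two propeller conventions gives $\sigma>0$ for every single failure.

Write $J\Omega=\Pi=(P,z)\in\mathbb R^2\times\mathbb R$, and let $S(w_1,w_2)=(-w_2,w_1)$. A subscript $h$ denotes the first two components of a vector. Euler's equation becomes

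$$
\begin{aligned}
\dot P&=zS(A-a_3I)P+(M+\Delta)_h,\\
\dot z&=\epsilon(T_1-T_2+T_3)-Q(P)+\Delta_3,\\
Q(P)&=a_{12}(P_2^2-P_1^2)+(a_{11}-a_{22})P_1P_2.
\end{aligned}\tag{3}
$$

The form $Q$ has eigenvalues $\pm\frac12(I_1^{-1}-I_2^{-1})$. Consequently

$$
|Q(P)-Q(P')|\le\tfrac a2|P-P'|\,|P+P'|,\tag{4}
$$

and $\epsilon\le\rho/2$ when $\sigma>0$.

Equation (3) displays the mechanism. The difference $T_1-T_3$ can make $P_2$ oscillate. If $a_{12}>0$, the term $a_{12}P_2^2$ opposes the reaction torque during both halves of the oscillation.

### B. Tracking Objective

Let $d(R,R')$ be the rotation angle of $R^TR'$. Put $\gamma=R^Te_3$. The *tilt* is $\vartheta(R)=\arccos\gamma_3$, and it is at most $d(R,I)$.

Let $\Gamma(q)$ be the shortest rotation taking $e_3$ to a unit vector $q\ne-e_3$. For $\vartheta<\pi$, the *heading* $\psi(R)$ is defined by $R=\Gamma(Re_3)\exp(\psi\hat e_3)$. It equals $2\arg(q_0+iq_3)$ for a unit quaternion $(q_0,\dots,q_3)$ of $R$. Differentiating gives

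$$
\dot\psi=\Omega_3+\frac{\gamma_h\cdot\Omega_h}{1+\gamma_3},\qquad
|\dot\psi-\Omega_3|\le|\Omega_h|\tan\frac\vartheta2.\tag{5}
$$

Heading errors are measured in $(-\pi,\pi]$. In Theorem 3.11, $\psi$ is instead followed continuously in $\mathbb R$.

A *reference* consists of a $C^2$ curve $x_d$ and Lipschitz curves $R_d$, $f_d$ such that

$$
m(\ddot x_d+ge_3)=f_dR_de_3,\qquad 0<f_-\le f_d\le f_+.
$$

The bounds $f_\pm$ are fixed in advance. With $\dot R_d=R_d\hat\Omega_d$, the *rate* of the reference is $\operatorname{ess\,sup}(|\Omega_d|+|\dot f_d|)$. Hovering at a fixed point and heading has rate zero. The position, attitude and heading errors are

$$
|x-x_d|,\qquad d(R,R_d),\qquad |\psi(R_d^TR)|.\tag{6}
$$

## III. Geometric Control Design

### A. Periodic Rocking on $SO(3)$

In this subsection $\sigma>0$, $\Delta=0$ and $T_2=0$. We ignore the limit $\bar T$ for now, because the thrusts will be rescaled.

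**Definition.** A *seed* is a rotational motion on $[0,t_*]$, driven by piecewise constant $T_1,T_3\ge0$, such that

$$
\Omega(0)=0,\quad z(t_*)=0,\quad \dot z(t_*^-)<0,\quad \int_0^{t_*}|\Omega|\,dt<\frac\pi2.
$$

We multiply $R$ on the left by a constant rotation so that $R(t_*)=I$.

**Lemma 3.1.** *A seed extends to a solution $(R_*,\Omega_*,T_*)$ of period $4t_*$. The extension has the same peak thrust and the same maxima of $d(R,I)$ and $|\psi(R)|$ as the seed. Its mean force is $Fe_3$, where*

$$
F=\frac1{t_*}\int_0^{t_*}f\,e_3^TRe_3\,dt>0.
$$

*Proof.* The rotation $Z=\operatorname{diag}(-1,-1,1)$ commutes with $J$ and exchanges $b_1$ and $b_3$. For $0\le t\le t_*$, set

$$
R_*(t_*+t)=ZR(t_*-t)Z,\qquad \Omega_*(t_*+t)=-Z\Omega(t_*-t),
$$

and use the thrusts at time $t_*-t$ with rotors 1 and 3 exchanged. Substitution shows that this solves the rotational equations. It joins the seed continuously because $R(t_*)=I$ and $\Omega_3(t_*)=0$. It is at rest at time $2t_*$.

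Next set $R_*(-t)=R_*(t)$, $\Omega_*(-t)=-\Omega_*(t)$ and $T_*(-t)=T_*(t)$. This is again a solution. Its states at $\pm2t_*$ agree, so it extends periodically.

Conjugation by $Z$ preserves $d(\cdot,I)$ and $\psi$. The force on the second quarter period is $Z$ times the force at the reflected time, so its horizontal mean cancels. Finally, $F>0$ because $f\not\equiv0$ and the tilt is below $\pi/2$. ∎

We call this extension a *gait*. Let $y_*$ be the periodic solution of

$$
m\ddot y_*=f_*R_*e_3-Fe_3,\qquad y_*(t_*)=0.
$$

It is even, so $\dot y_*(0)=\dot y_*(2t_*)=0$. Therefore

$$
\max|y_*|\le\tfrac12t_*^2\max|\ddot y_*|.\tag{7}
$$

The position, attitude and heading *amplitudes* of the gait are $\max|y_*|$, $\max d(R_*,I)$ and $\max|\psi(R_*)|$. Its *load* is $L=\max_{i,t}T_{*i}(t)/F$.

Running the gait $s$ times faster multiplies the thrusts and $F$ by $s^2$. The amplitudes and load do not change. Choosing $s$ so that $F=mg$ gives an exactly periodic solution of all of (1), with peak thrust $Lmg$.

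**Lemma 3.2.** *If $\rho\le1/2$, the input $T_1=1$, $T_3=0$ produces a seed. Its gait has load below $1/\cos2\rho$. Its position, attitude and heading amplitudes are below $4\rho^2I_1/m$, $2\rho$ and $2\rho^2$, respectively.*

*Proof.* Since $\epsilon\le1/4$ and the free Euler field preserves $|\Pi|$, we have $|\Pi|\le|b_1|t\le1.031t$. Put $s=a_{12}t^2/\epsilon$, so that $at^2=\rho s$.

Both $z$ and $Q(P)$ are positive for small $t>0$. While they remain nonnegative, $0\le z\le\epsilon t$, and (3) gives

$$
|P-te_2|\le0.344\,a\epsilon t^3.
$$

By (4),

$$
|Q(P)-\epsilon s|\le0.35\,a^2\epsilon t^4=0.35\,\rho^2\epsilon s^2\le0.0875\,\epsilon s^2.
$$

For $s\le3.8$ this implies $Q(P)\ge\frac23\epsilon s$. Thus $Q$ cannot vanish first, and the estimates hold until $z$ vanishes or $s=3.8$. Integrating $\dot z=\epsilon-Q$ gives

$$
\left|\frac z{\epsilon t}-1+\frac s3\right|\le0.0175\,s^2.
$$

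This forces $z>0$ for $0<s\le2$, and would force $z<0$ at $s=3.8$. The first positive zero $t_*$ therefore has $2<s<3.8$. At that time $Q>\frac43\epsilon$, so $\dot z<0$. Moreover,

$$
\int_0^{t_*}|\Omega|\,dt\le\tfrac12(1.031)at_*^2<2\rho\le1.
$$

Hence we have a seed, its attitude amplitude is below $2\rho$, and $\cos2\rho<F\le1$.

The tilt at time $t$ is at most $\int_t^{t_*}|\Omega|$. Integrating (5) backwards from $t_*$ gives

$$
|\psi|\le\tfrac12a\epsilon t_*^2+\int_0^{2\rho}\tan\frac r2\,dr<0.95\rho^2+1.05\rho^2.
$$

Finally, $|R_*e_3-Fe_3|\le2\rho$. Indeed, the left side is convex in $F$, and the bound holds at $F=1$ and at $F=\cos2\rho$. Now (7) gives $|y_*|\le\rho t_*^2/m<4\rho^2I_1/m$. ∎

This gait simply switches the two rotors on and off in turn. The next one makes the best use of a given thrust limit. Define

$$
G(\delta)=\frac{2\delta(3-2\delta)}{3(2-\delta)},\qquad h(\mu)=\frac{\mu}{G(\min\{\mu,2-\mu\})}.
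$$

Explicitly,

$$
h(\mu)=\begin{cases}\dfrac{6-3\mu}{6-4\mu},&0<\mu\le1,\\[2ex]
\dfrac{3\mu^2}{2(2-\mu)(2\mu-1)},&1\le\mu<2.\end{cases}\tag{8}
$$

**Lemma 3.3.** *Fix $J$, $m$ and $\mu\in(0,2)\setminus\{1\}$. As $\epsilon\to0$, there are gaits with load $1/\mu+o(1)$, position amplitude $O(\epsilon)$, heading amplitude $O(\epsilon^2)$, and attitude amplitude at most $(h(\mu)+o(1))\epsilon/\sigma$.*

*Proof.* Put $t=\sqrt\epsilon\,r$, $P=\sqrt\epsilon\,p$ and $z=\epsilon^{3/2}w$. Then

$$
p'=(T_1-T_3)e_2+\epsilon^2wS(A-a_3I)p,\qquad w'=f-Q(p).
$$

Let $\delta=\min\{\mu,2-\mu\}$, and define $r_*>0$ by $a_{12}\delta^2r_*^2(1-2\delta/3)=\mu$. Use $(T_1,T_3)=(1,0)$ until $r=\delta r_*$. Afterwards use $(0,0)$ if $\mu<1$, and $(1,1)$ if $\mu>1$. In both cases the mean of $f$ on $[0,r_*]$ is $\mu$.

At $\epsilon=0$, the solution from rest has $p=\min\{r,\delta r_*\}e_2$. Hence

$$
w(r_*)=0,\qquad w'(r_*)=f(r_*)-\frac{\mu}{1-2\delta/3}<0.
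$$

For $\mu>1$, the inequality follows from $\mu=2-\delta>2(1-2\delta/3)$. This transversal zero persists for small $\epsilon$. Up to that zero,

$$
\frac1\epsilon\int|\Omega|\,dt\longrightarrow N\delta r_*^2\left(1-\frac\delta2\right)=\frac{h(\mu)}\sigma.
$$

We therefore obtain a seed with the stated attitude amplitude and with $F\to\mu$. The other amplitudes follow from (5), (7), $t_*=O(\sqrt\epsilon)$ and $z=O(\epsilon^{3/2})$. ∎

**Lemma 3.4.** *Every gait can be replaced by one, with arbitrarily close amplitudes and load, such that $T_{*1},T_{*3}>0$ and the linearization of the twelve-dimensional system (1) is controllable over one period by $T_1,T_3$.*

*Proof.* *Step 1: brackets.* Let $X_0$ be the drift of (1). Let $Y(\omega,u)$ be the vector field given by $\dot\Omega=\omega$, $\dot v=Ru$, $\dot x=0$, $\dot R=0$. The input fields are $X_i=Y(J^{-1}b_i,e_3/m)$. Let $\mathcal L$ be the ideal generated by $X_1,X_3$ in the Lie algebra generated by $X_0,X_1,X_3$. Direct differentiation gives

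$$
[Y(\omega',u'),[X_0,Y(\omega,u)]]
=Y\big(J^{-1}(\omega\times J\omega'+\omega'\times J\omega),\ \omega\times u'+\omega'\times u\big).
$$

So the subspace $E=\{(\omega,u):Y(\omega,u)\in\mathcal L\}$ is closed under the product on the right.

It contains $(J^{-1}e_2,0)$ and $(\epsilon a_3e_3,e_3/m)$. The square of the first is $(2a_{12}a_3e_3,0)$. Thus $E$ contains $(e_3,0)$ and $(0,e_3)$.

The product of $(J^{-1}e_2,0)$ and $(e_3,0)$ is $(J^{-1}w,0)$ for a vector $w$ with $w_1=J_3a_{22}-1>0$. Hence $E$ contains every $(\omega,0)$. Multiplying these by $(0,e_3)$ shows that $E=\mathbb R^6$.

The $(x,R)$ component of $[X_0,Y(\omega,u)]$ is $(-Ru,-R\hat\omega)$. Therefore $\mathcal L$ spans every tangent space.

*Step 2: a short input with controllable linearization.* Fix a rest state and $t_0>0$. Consider piecewise constant inputs with values in $(0,1)^2$, defined on intervals $[0,t_1]$ with $0<t_1<t_0$. Choose one that maximizes the dimension of the reachable subspace of the linearized system at its final time.

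Let a covector $p$ annihilate this subspace. Transport $p$ by the adjoint equation along any extension of the input within the same class. By maximality, the reachable subspace at each later time is just the transported subspace. Hence $p(t)$ annihilates $X_1$ and $X_3$.

Let $\mathcal I$ be the space of smooth fields annihilated by $p(t)$, for all $t\ge t_1$, along all such extensions. Take $X\in\mathcal I$, switch to any input value $T$, and differentiate from the right. This gives

$$
[X_0+T_1X_1+T_3X_3,X]\in\mathcal I.
$$

As $T$ ranges over an open set, $\mathcal I$ is invariant under brackets with each of $X_0,X_1,X_3$. It follows that $\mathcal L\subset\mathcal I$, so $p=0$. Thus the linearization is controllable. This property is unaffected by the value of gravity, the initial position and velocity, or a constant rotation of the motion.

*Step 3: perturbing the seed.* Extend the seed's input past $t_*$ by its last value. Add a small positive constant to both thrusts. On a short initial interval, replace the input by one from Step 2.

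The change is small in $L^1$, so the solution changes little uniformly. Near $t_*$, the derivative $\dot z=\epsilon f-Q$ stays negative, so $z$ has a nearby transversal zero. Apply Lemma 3.1 to this new seed. ∎

### B. Position and Heading Tracking Controller on $SE(3)$

We now allow $\Delta\ne0$, and continue to assume $\sigma>0$. The first lemma brings the vehicle close to the rest point of the gait.

**Lemma 3.5.** *There is $\lambda_1>0$ such that, whenever $\Delta$ has level $\lambda_1$, the law*

$$
T_i=\min\{\bar T,\max\{0,-b_i\cdot\Omega\}\},\qquad i=1,2,3,\tag{9}
$$

*gives $\Omega\to0$ from every initial state.*

*Proof.* Put $\mathcal E=\Omega^TJ\Omega$ and $H(\Omega)=\sum_i\max\{0,-b_i\cdot\Omega\}$. By (2), $\dot{\mathcal E}\le-2\sum T_i^2$. Thus $\mathcal E$ is nonincreasing and each $T_i$ is square integrable.

The three principal moments are distinct. By the classical solution of Euler's equations [17, §37], the time average of any nonzero torque-free angular velocity is a nonzero vector $w$ on a principal axis. If this axis is $e_3$, then $b_1\cdot w=-b_2\cdot w\ne0$. Otherwise $a_{12}\ne0$ implies $w_2\neq0$, so $b_1\cdot w=-b_3\cdot w\ne0$. Thus $H$ cannot vanish for all $t\ge0$ on a nonzero free motion.

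By compactness and continuous dependence, there are $t_0,c,c'>0$ with the following property. Every motion that starts with $\mathcal E=1$, and whose applied moment has $L^1$ norm at most $c'$ on $[0,t_0]$, satisfies $\int_0^{t_0}H\ge c$.

Suppose that $\mathcal E$ has a positive limit. For $s=\sqrt{\mathcal E(t)}$, the rescaled motion $r\mapsto\Omega(t+r/s)/s$ starts with unit energy and has applied moment $(M+\Delta)/s^2$. As $t\to\infty$, the $L^1$ norm of this moment on $[0,t_0]$ is at most $at_0\lambda_1+o(1)$.

Take $\lambda_1<c'/(at_0)$. Then $\int_t^{t+t_0/s}H\ge c$ for all large $t$. But $\Omega$ is bounded, so $H$ is at most a constant times $\sum T_i$. This contradicts square integrability. ∎

**Lemma 3.6.** *Take a reference of rate $\nu$, a time $t_1$ and $\eta\in(0,f_-)$. There is a reference $(x_c,R_c,f_c)$ on $[t_1,\infty)$, with any prescribed values of $(x_c,\dot x_c,R_c)$ at $t_1$, that has rate at most $\nu+\eta$, satisfies $|f_c-f_d|\le\eta$, and eventually equals the given reference. It uses no future values of that reference.*

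*Proof.* Write $R_d(t_1)^TR_c(t_1)=\exp\hat\zeta$ with $|\zeta|\le\pi$. For a time $D=\pi/\eta$, use

$$
R_c=R_d\exp\big((1-(t-t_1)/D)\hat\zeta\big),\qquad f_c=f_d,
$$

and obtain $x_c$ by integration. The rate is at most $\nu+\eta$. At the end, $R_c=R_d$ and $\ddot x_c=\ddot x_d$.

For a further time $D'$, put $x_c=x_d+w$. Here $w$ is the quintic polynomial that matches the position, velocity and zero acceleration offsets at the start, and has $w=\dot w=\ddot w=0$ at the end. Set

$$
u=f_de_3+mR_d^T\ddot w,\qquad f_c=|u|,\qquad R_c=R_d\Gamma(u/|u|).
$$

Then $m(\ddot x_c+ge_3)=f_cR_ce_3$. Since $\ddot w=O(1/D')$ and $\dddot w=O(1/D'^2)$, the required bounds hold for large $D'$. ∎

We call $(x_c,R_c,f_c)$ the *command*.

**Lemma 3.7.** *Take a gait with $Lf_+<\bar T$, and three numbers larger than its respective amplitudes. There are $\nu_0,\lambda_0>0$ and a controller with $0\le T_i\le\bar T$ having the following property. For every initial state, every reference of rate at most $\nu_0$ and every $\Delta$ of level $\lambda_0$, the errors (6) are eventually below these three numbers. If the rate and $\Delta$ vanish, the motion relative to the reference converges exponentially to a periodic one.*

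*Proof.* Apply Lemma 3.4, preserving the strict inequalities, and scale the gait to have $F=1$. Choose $\eta_0\in(0,f_-)$ with $L(f_++\eta_0)<\bar T$.

Consider a command of rate $\nu_c$ with $f_c\in[f_--\eta_0,f_++\eta_0]$. Introduce a phase $\tau$ by $\dot\tau=s:=\sqrt{f_c}$, and put

$$
\tilde x=R_c^T(x-x_c),\quad \tilde v=\frac{R_c^T(v-\dot x_c)}s,\quad
\tilde R=R_c^TR,\quad\tilde\Omega=\frac\Omega s,\quad\tilde T=\frac T{s^2}.
$$

With primes denoting $d/d\tau$, (1) becomes

$$
\begin{aligned}
\tilde x'&=\tilde v-s^{-1}\hat\Omega_c\tilde x,\\
m\tilde v'&=\tilde f\tilde Re_3-e_3-m(s^{-1}\hat\Omega_c+s^{-2}\dot s)\tilde v,\\
\tilde R'&=\tilde R\hat{\tilde\Omega}-s^{-1}\hat\Omega_c\tilde R,\\
J\tilde\Omega'&=J\tilde\Omega\times\tilde\Omega+\tilde M+s^{-2}(\Delta-\dot sJ\tilde\Omega).
\end{aligned}
$$

On bounded sets, this is the undisturbed vehicle of unit weight, plus terms of size $O(\nu_c+\lambda)$. The gait solves the undisturbed system. Near it, use the error coordinate

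$$
e=\big(\tilde x-y_*,\ \tilde v-y_*',\ \log(R_*^T\tilde R)^\vee,\ \tilde\Omega-\Omega_*\big).
$$

A periodic linear system with bounded, piecewise continuous coefficients that is controllable over a period is exponentially stabilized by a bounded periodic gain, namely its linear-quadratic regulator [18]. Let $K(\tau)$ be such a gain for the linearization in $e$. Apply

$$
(T_1,T_3)=f_c\big(T_*(\tau)+K(\tau)e\big),\qquad T_2=0.\tag{10}
$$

Choose $r_1>0$ so small that $|e|\le r_1$ implies $0<T_1,T_3<\bar T$, and implies the three desired error bounds relative to the command.

The closed-loop equation for $e$ is exponentially stable and linear, up to a remainder $O(|e|^2+\nu_c+\lambda)$. By variation of constants, there is $r_0>0$ such that

$$
|e(0)|,\ \nu_c,\ \lambda\le r_0\quad\Longrightarrow\quad
|e(\tau)|\le C\exp(-\beta\tau)|e(0)|+C(\nu_c+\lambda)\le r_1\tag{11}
$$

for all $\tau\ge0$, where $C,\beta>0$ are fixed. For small $r_1$, the same estimate gives exponential decay from any time after which the rate and $\Delta$ vanish.

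Take $\nu_0=r_0/2$ and $\lambda_0=\min\{r_0,\lambda_1\}$. Use (9) until $|\Omega|\le r_0\sqrt{f_-}$. This takes finite time by Lemma 3.5. At that time set

$$
\tau=0,\qquad R_c=RR_*(0)^T,\qquad x_c=x-R_cy_*(0),\qquad \dot x_c=v.
$$

Continue the command by Lemma 3.6 with $\eta=\min\{\eta_0,r_0/2\}$, and use (10) from then on.

At the switch $f_c=f_d$. Since $\Omega_*(0)=0$ and $y_*'(0)=0$, we have $|e(0)|=|\Omega|/\sqrt{f_d}\le r_0$. Thus (11) applies. The command eventually equals the reference, which proves the claim. ∎

**Theorem 3.8.** *Suppose that*

$$
\sigma>0,\qquad \rho\le\tfrac12,\qquad f_+\le\bar T\cos2\rho.
$$

*There are $\nu_0,\lambda_0>0$ and a controller of the form (9)–(10), with $0\le T_i\le\bar T$, such that the following holds. For every initial state, every reference of rate at most $\nu_0$ and every $\Delta$ of level $\lambda_0$,*

$$
|x-x_d|<\frac{4\rho^2I_1}{m},\qquad d(R,R_d)<2\rho,\qquad |\psi(R_d^TR)|<2\rho^2
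$$

*for all sufficiently large $t$. For a hover reference and $\Delta=0$, the motion converges exponentially to a periodic solution with no net rotation.*

*Proof.* The gait of Lemma 3.2 has $Lf_+<\bar T$, and its amplitudes are strictly below the stated bounds. Apply Lemma 3.7. ∎

**Remark 1.** Suppose the failure occurs in steady hover, with $\Omega=0$ and $R=R_d$. The damping stage is then skipped, and rotor 2 is never used. The command can be chosen with $d(R_c,R_d)<2\rho$ throughout, so $d(R,R_d)<4\rho$ at all times. Thus there is no spin even in the transient. This also applies when rotors 2 and 4 fail together.

**Remark 2.** The reference need only be slow compared with the rocking. Let $\Delta=0$ and replace $J$ by $k^2J$. Rescaling time by $k$ and position by $k^2$ leaves $\rho$ unchanged and replaces $\nu_0$ by $\nu_0/k$. Hence any reference of finite rate that meets the thrust condition is covered when the inertia is small enough.

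### C. Limits for Every Controller

The lower bounds below allow arbitrary measurable thrusts in $[0,\bar T]$ on all three rotors. We begin with an inequality for a confined double integrator.

**Lemma 3.9.** *Let $|q|\le1$, $|\dot q|\le C_0$ and $\ddot q=u+r$, with $|u|\le1$. For $0<\delta\le1$, put*

$$
W=\frac{2\delta}{2-\delta},\qquad c=\frac{W^2}6,\qquad k=1-\frac W3-\frac{W^2}{12}.
$$

*Then $k\ge0$, $c+k\delta=G(\delta)$, and*

$$
\int_0^t\dot q^2\le ct+k\int_0^t|u|+C\left(1+\int_0^t|r|\right),
$$

*where $C$ depends only on $C_0$.*

*Proof.* The first two assertions follow from $k=(6+W)(2-W)/12$ and substitution.

Split the part of $[0,t]$ where $\dot q\ne0$ into its component intervals. On each, $v=|\dot q|$ satisfies $\int v\le2$. At most two components contain an endpoint of $[0,t]$, and each contributes at most $2C_0$ to $\int v^2$.

On any other component, $v$ vanishes at both ends. Let $\bar v$ be its maximum. If $\bar v^2\le c$, then $\int(v^2-c)\le0$. Otherwise put

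$$
\varphi(v)=(\bar v-v)(v+c/\bar v)=c-v^2+(\bar v-c/\bar v)v.
$$

We have $0\le\varphi\le2C_0^2$ and $1\ge|\dot v|-|r|$. Since $v$ rises from zero to $\bar v$ and returns to zero,

$$
\int\varphi(v)\,dt\ge2\int_0^{\bar v}\varphi(v)\,dv-2C_0^2\int|r|
=\frac{\bar v^3}3+c\bar v-2C_0^2\int|r|.
$$

Using $\int v\le2$, we obtain

$$
\int(v^2-c)\le2\bar v\left(1-\frac c{\bar v^2}-\frac{\bar v^2}6-\frac c2\right)+2C_0^2\int|r|.
$$

The bracket is at most $k$, by the arithmetic–geometric mean inequality. Also $2\bar v\le\int(|u|+|r|)$. Summing over the components proves the lemma. ∎

**Theorem 3.10.** *Fix $J,\alpha,m,\bar T$ with $\sigma>0$ and $\mu:=mg/\bar T<2$. Fix a hover reference and $\eta\in(0,1)$, and let $h$ be given by (8). For all sufficiently small $\epsilon$, the following hold.*

*(a) There are a controller with $0\le T_i\le\bar T$ and a level $\lambda_0>0$, both depending on $\epsilon$, such that for every initial state and every $\Delta$ of level $\lambda_0$, eventually*

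$$
d(R,R_d)\le(1+\eta)\,h(\mu)\frac\epsilon\sigma.
$$

*The position and heading errors are eventually at most $C\epsilon$ and $C\epsilon^2$, with $C$ independent of $\epsilon$.*

*(b) Every motion with bounded altitude and with $\Delta$ of level $\epsilon^2$ satisfies*

$$
\limsup_{t\to\infty}d(R,R_d)\ge(1-\eta)\,h(\mu)\frac\epsilon\sigma.
$$

*Proof.* For (a), choose $\mu'\in(\mu,2)\setminus\{1\}$ with $h(\mu')<(1+\eta)h(\mu)$. For small $\epsilon$, the gait of Lemma 3.3 with parameter $\mu'$ has $Lmg<\bar T$. Apply Lemma 3.7.

For (b), rotate about the vertical so that $R_d=I$. Fix $\Lambda>0$. Suppose, after shifting time, that $R=\exp\hat\zeta$ with $|\zeta|\le\Lambda\epsilon$ for all $t\ge0$. The implied constants below depend only on the fixed data and $\Lambda$.

*Step 1: a speed bound.* In these coordinates,

$$
\dot\zeta=(I+O(\epsilon))\Omega,\qquad J\ddot\zeta=M+O(\epsilon+|\dot\zeta|^2).
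$$

In particular, $|\ddot\zeta|\le C(1+|\dot\zeta|^2)$. If $|\dot\zeta|=b>0$ at some time, then $\dot\zeta$ stays within $b/2$ of its value at that time for a duration at least $b/(6C(1+b^2))$. The resulting displacement is at least $b^2/(12C(1+b^2))$, and it cannot exceed $2\Lambda\epsilon$.

Hence $|\dot\zeta|^2=O(\epsilon)$. With $w=J\zeta$, we conclude that

$$
\dot w=\Pi+O(\epsilon^{3/2}),\qquad \ddot w=M+O(\epsilon).\tag{12}
$$

*Step 2: rotor 2 is almost idle.* Let $\langle\cdot\rangle$ denote the average over $[0,t]$. Take $t$ so large that all boundary terms below contribute $O(\epsilon^2)$. This is possible because bounded altitude and bounded acceleration imply bounded vertical velocity.

By (12), $\ddot w_1=T_2\sin\alpha+O(\epsilon)$. Since $T_2\ge0$, averaging gives $\langle T_2\rangle=O(\epsilon)$, and then $\langle|\ddot w_1|\rangle=O(\epsilon)$. Integration by parts gives

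$$
\langle\dot w_1^2\rangle=-\langle w_1\ddot w_1\rangle+O(\epsilon^2)=O(\epsilon^2).
$$

Thus $\langle P_1^2\rangle=O(\epsilon^2)$ and $\langle|P_1P_2|\rangle=O(\epsilon^{3/2})$.

*Step 3: the yaw balance.* The vertical equation gives $\langle T_1+T_3\rangle=mg+O(\epsilon)$. Averaging the equation for $z$ in (3) therefore gives

$$
a_{12}\langle P_2^2\rangle=\epsilon mg+O(\epsilon^{3/2}).
$$

Put $q=n\cdot\zeta_h$. Then $|q|\le\Lambda\epsilon$ and $\dot q=NP_2+O(|P_1|+\epsilon^{3/2})$. Consequently

$$
\langle\dot q^2\rangle=\frac{Nmg\,\epsilon}\sigma+O(\epsilon^{3/2}).\tag{13}
$$

*Step 4: the thrust limit.* By (12), $\ddot q=N\bar T(u+r)$, where $u=(T_1-T_3)/\bar T$ and $\langle|r|\rangle=O(\epsilon)$. We have

$$
|T_1-T_3|\le\min\{T_1+T_3,\ 2\bar T-T_1-T_3\}.
$$

Hence $|u|\le1$ and $\langle|u|\rangle\le\delta+O(\epsilon)$, with $\delta=\min\{\mu,2-\mu\}$.

Measure $q$ in units of $\Lambda\epsilon$ and time in units of $\sqrt{\Lambda\epsilon/(N\bar T)}$. Step 1 bounds the rescaled speed independently of $\epsilon$, so Lemma 3.9 gives

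$$
\langle\dot q^2\rangle\le N\bar T\Lambda\epsilon\,\big(G(\delta)+O(\epsilon)\big).
$$

Comparison with (13) yields $\Lambda\ge h(\mu)/\sigma-O(\sqrt\epsilon)$. This excludes $\Lambda=(1-\eta)h(\mu)/\sigma$ for small $\epsilon$, and proves (b). ∎

Theorem 3.10(b) concerns the full attitude error. The last theorem constrains only the tilt, and shows that the heading must then wind indefinitely.

**Theorem 3.11.** *Fix $J$ and $\alpha$. In each case below there is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, every motion with bounded altitude, with $\Delta$ of level $\epsilon^2$, and with tilt eventually at most $\theta$, satisfies*

$$
\liminf_{t\to\infty}\frac{|\psi(t)|}{t}>0.
$$

*(a) Either $\sigma<0$ or $I_1=I_2$, and $\theta$ is a sufficiently small positive constant depending only on $J$ and $\alpha$.*

*(b) The sign of $\sigma$ is arbitrary, and $\theta=\Lambda\epsilon$ for a fixed $\Lambda>0$ with $\Lambda\sigma<1$.*

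*Neither $\theta$ nor $\epsilon_0$ depends on the mass or on the finite thrust limit.*

*Proof.* We construct a modified yaw momentum that every rotor increases.

*Step 1: a differential inequality.* Suppose that a $2\times2$ matrix $B$ and constants $c,C_1>0$, $\eta\in(0,1)$ satisfy

$$
P^TBAP-Q(P)\ge c|P|^2,\qquad \|B\|\le C_1c,\qquad \theta|B^Te_2|\le(1-\eta)\epsilon,\tag{14}
$$

the first for all $P$. They will be chosen in Step 2.

The vector $\phi=(\gamma_2,-\gamma_1)$ satisfies $|\phi|\le\theta$ and $\dot\phi=\gamma_3AP-a_3zS\phi$. Define

$$
\xi=B\phi+\left(\theta\|B\|+\frac{3\epsilon}{\sin\alpha}\right)e_1,\qquad
V=z+\xi\cdot P,\qquad r=\epsilon+\theta\|B\|.
$$

Then $|\xi_2|\le(1-\eta)\epsilon$ and $\xi_1\sin\alpha\ge3\epsilon$. Hence $(\xi,1)\cdot b_i\ge\eta\epsilon$ for all three rotors. Also $|\xi|\le Cr$. In this step, $C$ depends only on $J,\alpha,C_1$.

For $\theta,r\le1$, equations (2), (3) and (5) give

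$$
\dot V\ge(\eta\epsilon-C\epsilon^2)f+c|P|^2-C(c\theta^2+r)|\Pi|^2,
$$

$$
\dot\psi V=\big(a_3z+O(\theta|P|)\big)\big(z+O(r|P|)\big)\ge\tfrac12a_3z^2-C(\theta+r)^2|P|^2.
$$

Suppose that $\theta$, $r$ and $r/c$ are small enough in terms of $J,\alpha,C_1,\eta$. Then, for some $c_0>0$,

$$
\dot V+c\dot\psi V\ge c_0(f+|\Omega|^2).\tag{15}
$$

*Step 2: the choice of $B$.* Consider

$$
B=k\,e_1e_1^TJ_h+\beta\,e_2n^T.
$$

In the form $P^TBAP-Q(P)$, the coefficient of $P_2^2$ is $N(\beta-\sigma)$. The parameter $k$ contributes only $kP_1^2$. Thus the form is positive definite if $\beta>\sigma$ and $k$ is large. Moreover, $|B^Te_2|=|\beta|$.

If $\sigma<0$ in case (a), take $\beta=0$ and $\eta=1/2$. In case (b), take $\max\{\sigma,0\}<\beta<1/\Lambda$ and $\eta=1-\beta\Lambda$. In both situations $B$ and $c$ are fixed. So (14) and the smallness conditions hold for small $\theta$ and $\epsilon$.

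If $I_1=I_2$, then $Q=0$. Take $c=\epsilon/(2\theta I_1)$, $B=cJ_h$, $C_1=I_1$ and $\eta=1/2$. Now (14) holds, $r=3\epsilon/2$ and $r/c=3I_1\theta$. The smallness conditions again hold for small $\theta$ and $\epsilon$.

*Step 3: divergence of the heading.* From now on, constants may depend on the motion. Put $U=\exp(c\psi/2)$ and $W=U^2V$. Since $|V|\le C|\Omega|$, (15) gives

$$
\dot W\ge c_0U^2(f+|\Omega|^2)\ge c_1\sqrt f\,|W|.\tag{16}
$$

The vertical velocity is bounded, so there is $t_0$ with $\int_t^{t+t_0}f\ge1$ for all $t$. As $f\le3\bar T$, the integral of $\sqrt f$ grows at least linearly.

If $W$ is positive at some time after the tilt bound starts to hold, then it grows at least exponentially. Since $|V|=O(t)$, it follows that $\liminf\psi/t>0$.

Otherwise $W\le0$, and $|W|$ decays exponentially. Integrating (16) and using $|\dot U|\le CU|\Omega|$, we obtain

$$
\int_t^\infty(fU^2+\dot U^2)\le C|W(t)|.
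$$

Therefore

$$
U(t)^2\le2\min_{[t,t+t_0]}U^2+2t_0\int_t^{t+t_0}\dot U^2\le C'|W(t)|.
$$

Thus $U$ decays exponentially, and $\limsup\psi/t<0$. ∎

**Remark 3.** For $\sigma>0$ and small $\epsilon$, a tilt limit below $(1-\eta)\epsilon/\sigma$ forces spin, however strong the rotors are. Since $h(\mu)\to1$ as $\mu\to0$, Theorem 3.10(a) shows that the constant $1/\sigma$ in this statement is sharp.

## IV. Numerical Example

The figures here are evaluations of the formulas above, not simulation results. Consider a square X frame with arm length $\ell=0.15$ m, mass $0.5$ kg, and a reaction torque of $0.01$ N·m per newton of thrust. Let the principal inertias be $(1.5,\,3.0,\,4.2)\times10^{-3}$ kg·m², with the horizontal principal axes bisecting the arms. For the favourable propeller direction,

$$
\epsilon=\frac1{15},\qquad\sigma=\frac1{\sqrt{10}},\qquad\rho=\frac4{15}.
$$

Theorem 3.8 applies to hover if $\bar T\ge1.17\,mg$. It bounds the eventual attitude error by $31^\circ$ and the heading error by $8.2^\circ$. In physical units its position bound is $4\rho^2I_1/(m\ell)$, which is below $6$ mm.

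For $\bar T=mg$, the leading term in Theorem 3.10 is about $18^\circ$, and the leading-order period of the alternating gait is about $0.16$ s. For very strong rotors, the leading amplitude approaches $12^\circ$.

**Practical considerations.** The inertias must differ substantially. The nearly symmetric vehicle of [5] would have $\rho\approx1.1$ with the favourable propeller direction, so it lies outside Theorem 3.8. The margins $\nu_0$ and $\lambda_0$ are positive, but I have not estimated them. Motor lag and the torque needed to accelerate a propeller are omitted, as in [1], and could matter at these frequencies. Recovery is global in unbounded space, with no claim about the height lost during the transient.

## V. Concluding Remarks

The lack of an equilibrium after rotor failure does not by itself force a fixed-pitch quadrotor to spin. With enough inertial asymmetry of the correct sign and enough thrust, the vehicle can recover from any state and follow slowly varying position and heading references by rocking. For small torque coefficients, the smallest possible amplitude in hover is asymptotic to $h(\mu)\epsilon/\sigma$. In the same regime, nearly level flight does require spin if the body is axisymmetric or the asymmetry has the opposite sign. The propeller direction and the mass distribution can therefore be chosen to preserve heading control after a failure. Quantifying the margins and including motor dynamics are the next steps towards a flight test.

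## References

[1] A. Simha, S. Vadgama and S. Raha, "A geometric approach to rotor failure tolerant trajectory tracking control design for a quadrotor," arXiv:1704.00327, 2017.

[2] A. Freddi, A. Lanzon and S. Longhi, "A feedback linearization approach to fault tolerance in quadrotor vehicles," *IFAC Proc. Volumes*, 44(1), 5413–5418, 2011.

[3] M. W. Mueller and R. D'Andrea, "Relaxed hover solutions for multicopters: Application to algorithmic redundancy and novel vehicles," *Int. J. Robotics Research*, 35(8), 873–889, 2016.

[4] S. Sun, X. Wang, Q. Chu and C. de Visser, "Incremental nonlinear fault-tolerant control of a quadrotor with complete loss of two opposing rotors," arXiv:2002.07837, 2020.

[5] S. Sun, M. Baert, B. Strack van Schijndel and C. de Visser, "Upset recovery control for quadrotors subjected to a complete rotor failure from large initial disturbances," arXiv:2002.09425, 2020.

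[6] C. Ke, K.-Y. Cai and Q. Quan, "Uniform passive fault-tolerant control of a quadcopter with one, two, or three rotor failure," arXiv:2211.12972, 2022.

[7] M. Al Lawati and A. Akhtar, "Quasi-static fault-tolerant feedback control of a quadrotor under rotor failure with provable safety guarantees," arXiv:2609.23918, 2026.

[8] D. Muroki and T. Ohtsuka, "Fault-tolerant control for quadcopters integrating fault diagnosis, dynamic equilibrium state optimization, and nonlinear model predictive control," arXiv:2612.19928, 2026.

[9] "Variable-pitch-propeller mechanism design, and development of Heliquad for mid-flight flipping and fault-tolerant-control," arXiv:2404.05591, 2024.

[10] P. E. Crouch, "Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models," *IEEE Trans. Automatic Control*, 29, 1984.

[11] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, 35, 1997.

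[12] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control Optim.*, 41, 2002.

[13] R. L. Devaney, "Reversible diffeomorphisms and flows," *Trans. Amer. Math. Soc.*, 218, 1976.

[14] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, 5, 1992.

[15] E. D. Sontag, "Universal nonsingular controls," *Systems & Control Letters*, 19, 1992.

[16] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, 28, 1978.

[17] L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed., Pergamon, 1976.

[18] R. E. Kalman, "Contributions to the theory of optimal control," *Bol. Soc. Mat. Mexicana*, 5, 1960.
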